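# How Many Degree Bounds Must Be Violated? Degree-Bounded MSTs with Additive Error One at Fewer Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract** The BDMST problem asks for a cheapest spanning tree that obeys given degree bounds. Chaudhuri, Rao, Riesenfeld and Talwar obtained optimal cost with degree $B+O(\log n/\log\log n)$ in quasi-polynomial time. Singh and Lau reduced the degree to $B+1$ in polynomial time, which is best possible unless P = NP. Their theorem does not limit the number of vertices that use the extra unit.

We bound this number. For a simple graph on $n$ vertices that has a spanning tree of degree at most $B$, where $B\ge2$, we sample in polynomial time a spanning tree whose degree is always at most $B+1$. Its expected cost is at most the optimum, and its expected number of vertices of degree $B+1$ is at most $K=\frac38\cdot\frac{n-2}{B-1}$. A deterministic version always meets the cost bound, and its tree either is strictly cheaper than the optimum or has at most $K$ such vertices. In particular, if some minimum spanning tree has degree at most $B$, we find a minimum spanning tree that satisfies both degree guarantees. The method also handles lower bounds on degrees. Relative to the linear programming relaxation, the constant $3/8$ cannot be replaced by anything below $1/4$.

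**Keywords** Approximation algorithms · Minimum spanning trees · Degree bounds · Iterative rounding

## 1 Introduction

In the degree-bounded minimum spanning tree (BDMST) problem we are given a graph with edge costs and a bound $B$, and we seek a cheapest spanning tree of maximum degree at most $B$. For $B=2$ the feasible solutions are Hamiltonian paths, so an efficient algorithm must be allowed to violate the bound. Throughout, OPT is the least cost of a tree that does not violate it.

Könemann and Ravi [13] traded error in the cost against error in the degree. Chaudhuri, Rao, Riesenfeld and Talwar [6] removed the error in the cost. Their main theorem gives cost at most OPT and degree $B+O(\log n/\log\log n)$ in quasi-polynomial time. Goemans [11] reached degree $B+2$, and Singh and Lau [14] reached degree $B+1$, both in polynomial time and with cost at most OPT. The latter result matches the bound of Fürer and Raghavachari [10] for unweighted graphs.

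These results settle the size of the largest violation, but not the number of violations. The number matters when, for example, each overloaded router in a network has to be replaced. A tree can have about $n/B$ vertices of degree $B+1$, and the theorem of [14] allows all of them.

We keep the degree bound $B+1$ and control the number $\operatorname{viol}(T)$ of vertices that exceed $B$. Suppose that the instance is feasible and $B\ge2$, and put $K=\frac38\cdot\frac{n-2}{B-1}$. We give polynomial-time algorithms that find a tree $T$ of degree at most $B+1$ with any one of the following guarantees.

- With randomization, $\mathbb E\,c(T)\le \mathrm{OPT}$ and $\mathbb E\operatorname{viol}(T)\le K$.
- Deterministically, for any given price $\mu\ge0$ per violation, $c(T)+\mu\operatorname{viol}(T)\le\mathrm{OPT}+\mu K$.
- Deterministically, $c(T)\le\mathrm{OPT}$, and either $c(T)<\mathrm{OPT}$ or $\operatorname{viol}(T)\le K$.

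Each of the last two statements contains the theorem of Singh and Lau.

The central subproblem of [6] is to find a *minimum* spanning tree (MST) that obeys degree bounds. If such an MST exists, the third statement yields a single MST of degree at most $B+1$ with at most $K$ violations. This includes the unweighted problem of [10].

The results extend to lower and upper bounds $A_v\le B_v$ imposed on $k$ vertices, with every degree in $[A_v-1,B_v+1]$. One may take $K=3k/8$ if $A_v<B_v$ for all $v$, and $K=3k/4$ in general.

Two limitations remain. For general costs, we do not prove that one tree satisfies both $c(T)\le\mathrm{OPT}$ and $\operatorname{viol}(T)\le K$. We also do not determine the best constant. Relative to the linear program it lies between $1/4$ and $3/8$, as the Appendix shows.

### 1.1 Previous Techniques

The algorithm of [6] uses Lagrangean multipliers to reduce BDMST to a search among minimum spanning trees, and carries out that search with augmenting paths. Goemans [11] works instead with an extreme point of the linear program, whose tight constraints he describes by a laminar family.

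Singh and Lau [14] round such a point iteratively. In their algorithm for upper and lower bounds, a counting argument finds a constrained vertex with at most two fractional edges, and the constraint of that vertex is discarded. Its degree can then change by at most one.

A first bound on the number of violations follows easily from that method. If every rounding step is unbiased, the error at a discarded constraint has mean zero and lies in $\{-1,0,1\}$. It is therefore positive with probability at most $1/2$. This gives the constant $1/2$ in place of $3/8$, and it gives nothing when $A_v=B_v$. The difficulty is that the two remaining edges of a vertex may be rounded up together or down together.

Pipage and swap rounding [1, 8] avoid this positive correlation, but they do not bound the largest violation by a constant. Bansal [2] combines iterative rounding with a random walk, and obtains degree $B+2$ together with concentration bounds that lose a constant factor.

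### 1.2 Results and Techniques

We walk from an optimal extreme point to a tree. As in [14], a tight degree is held fixed until only two fractional quantities determine it. As in pipage rounding, we move along lines on which a potential is concave. The potential is the sum of the squared degree errors and of terms $y(1-y)$ that measure the variance still to come. Such terms also appear in the analysis of [2].

The new ingredient is Lemma 4, which shows that the two requirements can always be met together. The potential may be convex at a released vertex, but it is concave at every vertex whose degree is still held. We cancel the one against the other, and spend additional linear equations only where that is not possible.

To show that these equations have a nonzero solution, we strengthen the counting argument of [14] so that it still applies after certain edges are frozen (Lemma 3). The same count shows that a tight vertex starts with at most three fractional quantities on average. Each contributes at most $1/4$ to the expected squared error, and half of that error is in the harmless direction. This is the source of the constant $3/8$.

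### 1.3 Recent Work

Work after [14] has improved running times [3, 4, 7] and treated more general constraints, such as matroids at the vertices [16] and laminar families of cuts [5]. Thiery, Traub and Widmer [15] keep the degree bounds exactly and approximate the maximum weight of a forest. We know of no earlier analysis of the number of violated bounds under the cost and degree guarantees of [14].

## 2 Bounded-Degree Minimum Spanning Trees

**BDMST Problem** Given a simple connected graph $G=(V,E)$ with $n\ge3$ vertices, rational edge costs $c$, and integers $A_v\le B_v$, find a cheapest spanning tree $T$ with $A_v\le\deg_T(v)\le B_v$ for all $v$.

We encode an absent lower bound by $A_v=0$ and an absent upper bound by $B_v=n$. Let $k$ be the number of vertices for which at least one bound is present. For a spanning tree $T$, let $\operatorname{viol}(T)$ be the number of vertices $v$ with $\deg_T(v)\notin[A_v,B_v]$.

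We treat three settings together. In each we define a target $K$ for the number of violations.

| Setting | Assumption | $K$ |
|---|---|---|
| (I) | no lower bounds, and $B_v\ge B\ge2$ for all $v$ | $\dfrac{3(n-2)}{8(B-1)}$ |
| (II) | $A_v<B_v$ for all $v$ | $3k/8$ |
| (III) | none | $3k/4$ |

### 2.1 The Linear Program

Let $E[U]$ be the set of edges inside $U\subseteq V$, and let $\delta(v)$ be the set of edges at $v$. Write $x(F)=\sum_{e\in F}x_e$ and $\deg_x(v)=x(\delta(v))$. The convex hull of the spanning trees of $G$ is [9]

$$\mathrm{SP}_G=\{x\ge0:\ x(E)=n-1,\ \ x(E[U])\le|U|-1\text{ for all nonempty }U\subseteq V\}.$$

We use the relaxation

$$\mathrm{LP}=\min\{c\cdot x:\ x\in\mathrm{SP}_G,\ \ A_v\le\deg_x(v)\le B_v\text{ for all }v\}.\tag{1}$$

Clearly $\mathrm{LP}\le\mathrm{OPT}$. All degrees in $\mathrm{SP}_G$ lie between $1$ and $n-1$, so an absent bound is never attained.

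Separation over $\mathrm{SP}_G$ takes polynomial time. Hence, by [12], we can compute in polynomial time an optimal extreme point of (1), the affine hull of the smallest face of $\mathrm{SP}_G$ containing a given point, and the intersection of $\mathrm{SP}_G$ with a given line.

## 3 Algorithmic Preliminaries

### 3.1 Blocks

Fix $x\in\mathrm{SP}_G$. Let $E_x$ be its support, and let $\mathcal F(x)$ be the smallest face of $\mathrm{SP}_G$ containing it. A nonempty set $U$ is *tight* if $x(E[U])=|U|-1$. Let $\mathcal L$ be an inclusion-maximal laminar family of tight sets. It contains $V$ and all singletons.

We use the standard uncrossing lemma [11, 14]: for every tight set $U$, the incidence vector of $E_x\cap E[U]$ is a linear combination of the incidence vectors of the sets $E_x\cap E[U']$ with $U'\in\mathcal L$.

The *children* of a nonsingleton $U\in\mathcal L$ are its maximal proper subsets in $\mathcal L$. They partition $U$. Let $C_U$ be the set of edges of $E_x$ that join different children of $U$. The sets $C_U$ partition $E_x$, and $x(C_U)$ is the number of children of $U$ minus one. We call $C_U$ a *block* if it has at least two edges.

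**Lemma 1** *The blocks of $x$ have the following properties.*

*(a) A vector is parallel to $\mathcal F(x)$ if and only if it vanishes outside the blocks and sums to zero on each block. Thus $\mathcal F(x)$ has dimension $D(x)=\sum_C(|C|-1)$, where $C$ ranges over the blocks.*

*(b) An edge $e$ lies in a block if and only if $0<x_e<1$.*

*(c) If $C_U$ is a block, then each child of $U$ meets at least two edges of $C_U$.*

*(d) If $x'\in\mathcal F(x)$, then every block of $x'$ is contained in a block of $x$.*

*Proof* Part (a) restates the uncrossing lemma. It shows that distinct edges $e,f$ lie in a common block exactly when $\mathbf 1_e-\mathbf 1_f$ is parallel to $\mathcal F(x)$. So the blocks do not depend on $\mathcal L$, and (d) follows from $\mathcal F(x')\subseteq\mathcal F(x)$.

An edge of a block can be both increased and decreased within $\mathrm{SP}_G$, so it is fractional. If $C_U$ is a single edge, its value is a positive integer and hence is $1$. This proves (b).

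For a child $J$ of $U$, the edges of $C_U$ that meet $J$ have total value
$$x(E[U])-x(E[J])-x(E[U\setminus J])\ge1.$$
Together with (b), this gives (c). □

### 3.2 Ends

The number of fractional edges at a vertex can overstate how much its degree may change. We use a more economical description. For a vertex $v$ and a block $C$ of $x$, put $I=C\cap\delta(v)$. The *ends* of $v$ in $C$ are affine functions of a point $y\in\mathcal F(x)$, defined as follows.

- If $I=\emptyset$ or $I=C$, then $v$ has no end in $C$.
- If $|I|\ge2$ and $C\setminus I=\{f\}$, then $v$ has one *reversed* end, $\eta(y)=1-y_f$. It *lies on* $f$.
- Otherwise $v$ has a *direct* end $\eta(y)=y_e$ for each $e\in I$. It lies on $e$.

Ends of different vertices are regarded as distinct. The definition has the following consequence.

$$\text{A vertex incident with all but at most one edge of }C\text{ has at most one end in }C.\tag{2}$$

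Let $\mathcal E_x(v)$ be the set of ends of $v$ in all blocks. Every block has a constant integer sum on $\mathcal F(x)$. Hence there is an integer $\kappa_v$ such that

$$\deg_y(v)=\kappa_v+\sum_{\eta\in\mathcal E_x(v)}\eta(y)\qquad\text{for all }y\in\mathcal F(x).\tag{3}$$

Each end takes values in $[0,1]$ on $\mathcal F(x)$, and its value at $x$ lies strictly between $0$ and $1$. Define

$$d_x(v)=|\mathcal E_x(v)|,\qquad \sigma_x(v)=\sum_{\eta\in\mathcal E_x(v)}\eta(x)\bigl(1-\eta(x)\bigr).$$

Note that $\sigma_x(v)\le d_x(v)/4$. The next lemma shows that recomputing the ends on a smaller face can only help.

**Lemma 2** *If $x'\in\mathcal F(x)$, then every vertex $v$ satisfies*
$$d_{x'}(v)\le d_x(v)\qquad\text{and}\qquad\sigma_{x'}(v)\le\sum_{\eta\in\mathcal E_x(v)}\eta(x')\bigl(1-\eta(x')\bigr).$$

*Proof* Let $\varphi$ be the function of period one with $\varphi(t)=t(1-t)$ on $[0,1]$. It is even and subadditive. Indeed, if $s,t\in[0,1]$ and $s+t\le1$, then $\varphi(s+t)=\varphi(s)+\varphi(t)-2st$. If $s+t>1$, apply this identity to $1-s$ and $1-t$.

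By Lemma 1(d), it suffices to compare the ends of $v$ in one block $C$ of $x$ with its ends in the blocks $C'\subseteq C$ of $x'$.

If $v$ has no end in $C$, then it has none in any $C'$.

Suppose that $v$ has a reversed end on $f\in C$. Then it has no end in any $C'$ that avoids $f$. In a block $C'$ containing $f$ it has exactly one end, of value $1-x'_f$. This end is direct when $|C'|=2$ and reversed otherwise.

Suppose finally that the ends of $v$ in $C$ are direct. Those lying on edges of $C'$ either remain, or all disappear, or are replaced by one reversed end. In the last case there were at least two of them, and the value of the new end is congruent modulo one to the sum of their values at $x'$. The claim follows from the subadditivity of $\varphi$. □

### 3.3 Counting Ends

We now compare the number of ends with the dimension that remains when a set $F$ of edges is frozen. Write $d^F(v)$ for the number of ends in $\mathcal E_x(v)$ that do not lie on $F$.

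**Lemma 3** *Let $S\subseteq V$ be nonempty. Let $F$ consist of at most one edge from each block with at least three edges. Suppose that every $f\in F$ carries an end of some vertex $p_f\in S$ with $d^F(p_f)=1$. Then*
$$\sum_{v\in S}\bigl(d^F(v)-1\bigr)<2\bigl(D(x)-|F|\bigr).$$

*Proof* Call an end *counted* if it belongs to a vertex of $S$ and does not lie on $F$. Put $g(U)=\min\{|U\cap S|,2\}$.

Consider a block $C=C_U$. Let $C^\circ=C\setminus F$, so that $|C^\circ|\ge2$, and let $h$ be the number of counted ends in $C$. We claim that

$$h\le2(|C^\circ|-1)+\sum_Jg(J)-g(U),\tag{4}$$

where $J$ ranges over the children of $U$.

A *slot* is a pair consisting of an edge of $C^\circ$ and one of its endpoints. Let $s_J$ be the number of slots whose vertex is in $J$. Lemma 1(c) gives $s_J\ge1$.

No vertex has more counted ends in $C$ than slots. This is clear for direct ends. A vertex with a reversed end meets at least two edges of $C$, and so at least one edge of $C^\circ$. Therefore
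$$w_J=s_J-(\text{number of counted ends in }C\text{ of vertices of }J)$$
is nonnegative. Put $\tau_J=w_J+g(J)$. Since $h=2|C^\circ|-\sum_Jw_J$ and $g(U)\le2$, inequality (4) follows once we show that $\sum_J\tau_J\ge4$.

We always have $\tau_J\ge1$, because $g(J)=0$ implies $w_J=s_J$. If $\tau_J=1$, then either $g(J)=0$ and $s_J=1$, or $g(J)=1$ and $w_J=0$. In both cases all slots in $J$ belong to one vertex $v_J$. If in addition $s_J\ge2$, then $v_J$ is the only vertex of $S$ in $J$, and it has exactly $s_J$ counted ends in $C$. We distinguish cases by the number of children.

*Case 1: at least four children.* The bound is immediate.

*Case 2: two children.* Each has $s_J=|C^\circ|\ge2$. If $\tau_J=1$, then $v_J$ meets every edge of $C^\circ$ and has at least two ends in $C$, contrary to (2). So both children have $\tau_J\ge2$.

*Case 3: three children.* Suppose that all three have $\tau_J=1$. As $G$ is simple, $C^\circ$ is then a path or a triangle on the three vertices $v_J$.

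If it is a path, its middle vertex meets all of $C^\circ$ and has two ends in $C$, contrary to (2).

If it is a triangle, each $v_J$ has two counted ends in $C$, and these three vertices are the only vertices of $S$ in $U$. When $C=C^\circ$, this again contradicts (2). Otherwise $C$ contains an edge $f\in F$. The vertex $p_f$ has an end in $C$, so it lies in $S\cap U$. But it has only one counted end, a contradiction.

This proves (4). For every nonsingleton $U\in\mathcal L$, whether or not $C_U$ is a block, the quantity $\sum_Jg(J)-g(U)$ is nonnegative. These quantities add up to $|S|-g(V)$. Summing (4) over the blocks therefore gives
$$\sum_{v\in S}d^F(v)\le2\bigl(D(x)-|F|\bigr)+|S|-g(V).$$
The lemma follows because $g(V)\ge1$. □

## 4 Trees with Few Violations: A Polynomial Time Algorithm

The algorithm starts at an optimal extreme point $x^0$ of (1). It maintains a point $x\in\mathrm{SP}_G$ and the set $W$ of vertices whose degree has at some time reached one of their bounds. For $v\in W$, let $b_v\in\{A_v,B_v\}$ be the first bound reached, and let
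$$\varepsilon_v=\deg_x(v)-b_v$$
be the current error. A vertex of $W$ is *hard* if $d_x(v)\ge3$ and *soft* otherwise. We measure progress by the potential

$$\Psi=\sum_{v\in W}\Bigl(\varepsilon_v^2+\sigma_x(v)-\tfrac14d_{x^0}(v)\Bigr).$$

For a vector $\Delta$ parallel to $\mathcal F(x)$, let $\dot\eta$ be the derivative of an end $\eta$ along $\Delta$. Thus $\dot\eta=\Delta_e$ for a direct end on $e$, and $\dot\eta=-\Delta_e$ for a reversed end on $e$. If $W$ and the ends are kept fixed, then $\Psi$ is a polynomial of degree at most two along $x+\lambda\Delta$. By (3), the coefficient of $\lambda^2$ is

$$Q(\Delta)=\sum_{v\in W}Q_v,\qquad Q_v=\Bigl(\sum_{\eta\in\mathcal E_x(v)}\dot\eta\Bigr)^2-\sum_{\eta\in\mathcal E_x(v)}\dot\eta^{\,2}.$$

### 4.1 The Direction Algorithm

**Lemma 4** *For every nonintegral $x\in\mathrm{SP}_G$ and every $W\subseteq V$, one can find in polynomial time a nonzero vector $\Delta$ parallel to $\mathcal F(x)$ such that $\Delta(\delta(v))=0$ for every hard vertex $v$, and $Q(\Delta)\le0$. Its entries are integers with a number of bits polynomial in $n$.*

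*Proof* Let $H$ be the set of hard vertices. If $\Delta$ preserves their degrees, then

$$Q_v=\begin{cases}-\sum_{\eta\in\mathcal E_x(v)}\dot\eta^{\,2}&\text{if }v\text{ is hard},\\[2pt]2\dot\eta_1\dot\eta_2&\text{if }v\text{ has exactly two ends }\eta_1,\eta_2,\\[2pt]0&\text{if }v\text{ has at most one end.}\end{cases}\tag{5}$$

A *link* is either a block with two edges or a single edge of a larger block. A vertex has at most one end on each link. All ends on a link $\ell$ have the same value of $\dot\eta^{\,2}$, which we denote by $\Delta_\ell^2$. Requiring $\Delta$ to vanish on a link imposes one linear equation. A link is *bare* if it carries no end of a hard vertex.

*Case 1: some two-edge block is bare, or some larger block has two bare edges.* Let $e,f$ be the two edges, and take $\Delta=\mathbf 1_e-\mathbf 1_f$. No end of a hard vertex moves, so the hard degrees are preserved by (3).

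If both ends of a soft vertex move, they lie on $e$ and $f$. They are direct, because a reversed end is the only end of its vertex in its block. So $Q_v=-2$ for such a vertex. All other terms vanish, and $Q(\Delta)\le0$.

*Case 2: no two-edge block is bare, and every larger block has at most one bare edge.* There is at least one block, so $H\ne\emptyset$. Divide the soft vertices with exactly two ends into two sets. The set $P$ contains those with an end on a bare link, and $R$ contains the others.

Choose an inclusion-minimal set $F$ of bare edges such that every vertex of $P$ has an end on $F$. By minimality, each $f\in F$ carries an end of a vertex $p_f\in P$ whose other end is not on $F$. No vertex of $H\cup R$ has an end on $F$. Applying Lemma 3 to $S=H\cup R\cup\{p_f:f\in F\}$ gives

$$D(x)-|F|>|H|+\tfrac12|R|.\tag{6}$$

Next choose a maximal collection of disjoint pairs of vertices of $R$ such that the two vertices of each pair have ends on a common link. Impose the following equations on a vector $\Delta$ parallel to $\mathcal F(x)$:

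- $\Delta_f=0$ for each $f\in F$;
- $\Delta(\delta(v))=0$ for each $v\in H$;
- for each chosen pair, $\Delta$ vanishes on one common link.

There are at most $|F|+|H|+|R|/2$ equations, so by (6) they have a nonzero solution. These equations and those of Lemma 1(a) have coefficients $0$ and $1$. Gaussian elimination therefore yields an integer solution of the stated size.

Every vertex of $P$ and every paired vertex of $R$ has an end that does not move, so it contributes zero to $Q$. An unpaired vertex $v\in R$ with ends on links $\ell$ and $\ell'$ contributes
$$Q_v\le\Delta_\ell^2+\Delta_{\ell'}^2.$$
By maximality, no two unpaired vertices share a link. Their links are not bare, so each such link $\ell$ carries an end of a hard vertex. By (5), that end contributes $-\Delta_\ell^2$. Hence $Q(\Delta)\le0$. □

### 4.2 The Round Algorithm

Figure 1 describes the complete algorithm.

```
Algorithm Round(G, c, A, B)

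  Let x be an optimal extreme point of (1).
  Let W be the set of vertices v with deg_x(v) in {A_v, B_v}.
  while x is not integral
      Compute Δ by Lemma 4.
      Let [−s, t] be the set of all λ for which x + λΔ lies in SP_G
        and obeys the degree bounds of every vertex outside W.
      With probability s/(s+t) replace x by x + tΔ;
        otherwise replace x by x − sΔ.
      Add to W every vertex v with deg_x(v) in {A_v, B_v}.
  output the tree T with incidence vector x.
```

**Fig. 1** Pseudo-code for Round

The point $x$ lies in the relative interior of $\mathcal F(x)$, and the vertices outside $W$ satisfy their bounds strictly. Hence $s$ and $t$ are positive, and they are finite because $\Delta\neq0$. Each step has mean zero and stays in $\mathcal F(x)$.

**Lemma 5** *Whichever endpoints are chosen,* Round *terminates in polynomial time. In the final tree, the vertices outside $W$ obey their bounds, and $\varepsilon_v\in\{-1,0,1\}$ for every $v\in W$.*

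*Proof* Each step lowers $D(x)$ or enlarges $W$, so there are at most $|E|+n$ steps. The length of a step is determined by an equation $a\cdot(x+\lambda\Delta)=b$, where $a$ is a $0/1$ vector and $b$ is an integer. A common denominator of the entries of $x$ is thus multiplied by $|a\cdot\Delta|$ in that step. So all numbers keep polynomial size.

The vertices outside $W$ obey their bounds by construction. A vertex $v$ enters $W$ with $\varepsilon_v=0$, and its degree does not change while it is hard. Let $x$ be the first point at which $v$ is a soft member of $W$. Then $\deg_x(v)=b_v$, and all later points lie in $\mathcal F(x)$.

By (3), the values of the ends of $v$ at $x$ have an integer sum. So either $v$ has no ends, or it has two ends whose values sum to one. In both cases (3) confines its degree on $\mathcal F(x)$ to $[b_v-1,b_v+1]$. □

**Lemma 6** *Initially $\Psi\le0$. In each step, the expected new value of $\Psi$ is at most its current value. At termination,*
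$$\sum_{v\in W}\varepsilon_v^2\le\Psi+\tfrac34|W|.\tag{7}$$

*Proof* When a vertex enters $W$, initially or later, it has $\varepsilon_v=0$. By Lemma 2 it also has $\sigma_x(v)\le d_x(v)/4\le d_{x^0}(v)/4$. So its term in $\Psi$ is nonpositive at that moment. This proves the first assertion.

Consider a step. Let $\psi(\lambda)$ be the potential at $x+\lambda\Delta$, evaluated with the set $W$ and the ends that were in force before the step. By Lemma 4, $\psi$ is concave. The step has mean zero, so $\mathbb E\,\psi(\lambda)\le\psi(0)$. Recomputing the ends does not increase the potential, by Lemma 2, and neither does adding vertices to $W$. This proves the second assertion.

Let $W_0$ and $W$ be the initial and final sets. We have $D(x^0)\le|W_0|$. Otherwise some nonzero vector parallel to $\mathcal F(x^0)$ would preserve all degrees in $W_0$, and $x^0$ would not be an extreme point of (1).

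If $W\ne\emptyset$, apply Lemma 3 at $x^0$ with $S=W$ and $F=\emptyset$. It gives
$$\sum_{v\in W}d_{x^0}(v)\le2D(x^0)+|W|\le3|W|.$$
The outer inequality is trivial if $W=\emptyset$. The final point has no blocks, so every $\sigma_x(v)$ is zero there. Now (7) follows from the definition of $\Psi$. □

**Theorem 7** *Let $G$ be a simple connected graph with $n\ge3$ vertices, rational costs and integer degree bounds, and suppose that (1) is feasible. Let $K$ be given by any of the settings (I), (II), (III) that applies. Each of the following guarantees can be achieved in polynomial time by a spanning tree $T$ that always satisfies $A_v-1\le\deg_T(v)\le B_v+1$ for all $v$.*

*(a) With randomization: $\mathbb E\,c(T)=\mathrm{LP}$ and $\mathbb E\operatorname{viol}(T)\le K$.*

*(b) Deterministically, for any given rational $\mu\ge0$: $c(T)+\mu\operatorname{viol}(T)\le\mathrm{LP}+\mu K$.*

*(c) Deterministically: $c(T)\le\mathrm{LP}$, and if $c(T)=\mathrm{LP}$ then $\operatorname{viol}(T)\le K$.*

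*Proof* Lemma 5 gives the running time and the degree guarantee for every way of choosing endpoints. In each setting we define
$$\Gamma=\beta\Psi+\sum_{v\in W}\alpha_v\varepsilon_v,$$
where $\beta>0$ is a constant and $\alpha_v$ is fixed when $v$ enters $W$. We choose these numbers so that at termination

$$\operatorname{viol}(T)\le K+\Gamma.\tag{8}$$

In setting (III) we have $\operatorname{viol}(T)\le\sum_{v\in W}\varepsilon_v^2$ and $|W|\le k$. So (7) gives (8) with $\beta=1$ and $\alpha_v=0$.

In setting (II), a vertex with $b_v=B_v$ violates its bounds exactly when $\varepsilon_v=1$. A vertex with $b_v=A_v$ does so exactly when $\varepsilon_v=-1$. Put $\alpha_v=1/2$ in the first case and $\alpha_v=-1/2$ in the second. Then
$$\operatorname{viol}(T)=\sum_{v\in W}\bigl(\tfrac12\varepsilon_v^2+\alpha_v\varepsilon_v\bigr),$$
and (7) together with $|W|\le k$ gives (8) with $\beta=1/2$.

In setting (I), $b_v=B_v\ge B$ for all $v\in W$. The numbers $\deg_T(v)-1$ are nonnegative and sum to $n-2$. Hence
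$$(B-1)|W|+\sum_{v\in W}\varepsilon_v\le n-2.$$
Combining this with (7), we obtain
$$\operatorname{viol}(T)=\tfrac12\sum_{v\in W}(\varepsilon_v^2+\varepsilon_v)\le K+\tfrac12\Psi+\Bigl(\frac12-\frac3{8(B-1)}\Bigr)\sum_{v\in W}\varepsilon_v.$$
This is (8) with $\beta=1/2$ and $\alpha_v=\frac12-\frac3{8(B-1)}$.

Vertices enter $W$ with zero error, and each step has mean zero. By Lemma 6, therefore, $\Gamma$ is initially nonpositive and does not increase in expectation in any step. The cost $c\cdot x$ starts at LP and is preserved in expectation. Together with (8), this proves (a).

For (b), evaluate $c\cdot x+\mu\Gamma$ at both possible outcomes of each step, and choose the smaller. This quantity then never increases, so it ends at most at LP. Now apply (8).

For (c), choose the outcome of smaller cost, and break ties in favor of smaller $\Gamma$. The current point lies strictly between the two outcomes. So the cost never increases, and it strictly decreases unless there is a tie. If $c(T)=\mathrm{LP}$, then every step was a tie and $\Gamma$ never increased. In that case (8) gives $\operatorname{viol}(T)\le K$. □

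When the task is to find a minimum spanning tree with degree bounds, all the guarantees hold for a single tree.

**Theorem 8** *Let $G$ be a simple connected graph with $n\ge3$ vertices and rational costs.*

*(a) Suppose that some MST obeys the bounds $A_v,B_v$, and let $K$ be as in Theorem 7. Then one can find, in deterministic polynomial time, an MST $T$ with $A_v-1\le\deg_T(v)\le B_v+1$ for all $v$ and $\operatorname{viol}(T)\le K$.*

*(b) Let $B^*$ be the least maximum degree of an MST. One can find, in deterministic polynomial time, an MST of maximum degree at most $B^*+1$ in which at most $\frac{3(n-2)}{8(B^*-1)}$ vertices have degree $B^*+1$.*

*Proof* In (a), LP equals the cost of an MST. The tree of Theorem 7(c) cannot be cheaper than this. So it is an MST and has at most $K$ violations.

For (b), find the least integer $B\ge2$ for which (1), with uniform upper bound $B$ and no lower bounds, has the cost of an MST as its value. Then $B\le B^*$. Theorem 7(c) in setting (I) gives an MST of degree at most $B+1$ with at most $\frac{3(n-2)}{8(B-1)}$ vertices of that degree. This is the claim if $B=B^*$. If $B<B^*$, no vertex has degree $B^*+1$. □

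## Appendix: A Lower Bound for the Relaxation

The following instances show that no rounding of (1) that preserves its cost, even in expectation, can replace $3/8$ by a constant below $1/4$. The statement concerns the relaxation and is not a hardness result.

**Theorem 9** *For all integers $B\ge2$ and $t\ge1$, there is an instance with $n=(4B-2)t$ vertices and uniform upper bound $B$ in which LP equals the cost of an MST, and every MST has at least $t=n/(4B-2)$ violations. This remains true if the bound is imposed on only $k=4t$ suitably chosen vertices.*

*Proof* A gadget has vertices $p,p',q,q',r,r'$ and the following edges:

- $pp'$ and $qq'$, of cost $0$;
- $pq$ and $p'q'$, of cost $1$;
- $rp$, $rq$, $r'p'$ and $r'q'$, of cost $2$.

Attach $B-2$ leaves to each of $p,p',q,q'$ by edges of cost $0$. Take $t$ gadgets, and join $r'$ in each gadget to $r$ in the next by a bridge of cost $0$.

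An MST contains all edges of cost $0$. In each gadget it also contains exactly one edge from each of the pairs $\{pq,p'q'\}$, $\{rp,rq\}$ and $\{r'p',r'q'\}$, and every such choice gives an MST.

The average of all MSTs gives degree exactly $B$ to $p,p',q,q'$, and degree at most $2$ to every other vertex. So it is feasible for (1), and LP is the cost of an MST.

Suppose that an MST contains $pq$. Then $p$ and $q$ both have degree $B$ before the edge from $\{rp,rq\}$ is counted, so one of them has degree $B+1$. If it contains $p'q'$, the same holds for $p'$ and $q'$. Thus every gadget has a violation among its four vertices $p,p',q,q'$. □
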